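# Round Complexity of the Locally Private Fréchet Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance matrices, diffusion tensors and embeddings of hierarchies are naturally treated as points on non-positively curved manifolds, where their average is the Fréchet mean. Under local differential privacy a Euclidean mean can be estimated in one round of messages, while existing methods for the Fréchet mean query the users adaptively. We determine, up to constants, how many rounds are needed on every symmetric space of non-positive curvature. Consider data in a ball of large radius $r$, an error of a small fixed fraction of $r$, and privacy budget $\epsilon$. If every curved factor of a non-flat space has rank one, the optimal sample size is $\Theta(r/\epsilon^2)$ and one round attains it. Otherwise the optimal sample size $n_R$ with $R$ rounds satisfies $\log(\epsilon^2n_R)=\Theta(r/R+\log r)$. Thus, with polynomially many users, averaging $2\times2$ positive definite matrices takes one round, and averaging $3\times3$ matrices takes $\Theta(r/\log r)$ rounds. The lower bound allows arbitrary messages and users who speak in every round.

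## 1 Introduction and Motivation

Few statistical tasks are more basic than taking an average. On a Riemannian manifold the average is the Fréchet mean, the minimiser of expected squared distance. Without privacy constraints, non-positive curvature does not make it harder to estimate: $n$ observations in a ball of radius $r$ give error $O(r/\sqrt n)$, as in flat space (Sturm, 2003).

When individuals do not trust the analyst, each must sanitise their own record. This is local differential privacy (Kasiviswanathan et al., 2011), under which a Euclidean mean is estimated optimally from one batch of reports (Duchi et al., 2018). Going back to the users is slow, so Smith et al. (2017) asked how much interaction convex estimation requires. Dagan and Feldman (2020) showed that one round is insufficient for certain high-dimensional convex losses. Joseph et al. (2020) separated successive numbers of rounds, using pointer chasing rather than a convex problem.

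Private Fréchet means were introduced by Reimherr et al. (2021), and private Riemannian optimisation by Han et al. (2024), both with a trusted curator. Recently, Chang et al. (2026) treated the local model by randomising tangent gradients at successive query points. Gradient methods are known to slow down with the product of the radius and the square root of the curvature (Criscitiello and Boumal, 2023), and tight bounds are now available in hyperbolic space (Criscitiello, 2026; Wu et al., 2026). These bounds concern worst-case objectives and gradient queries. They do not apply to the Fréchet mean when users may report anything about their records. To our knowledge, it was not known whether this problem needs even a second round.

In this paper we show that the answer is decided by the rank of the space. Under pinched negative curvature, one round attains the optimal sample size for constant relative error. On a symmetric space with an irreducible factor of rank at least two, and with $n\epsilon^2$ above a fixed power of $r$, the number of rounds needed is

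$$\Theta\Big(1+\frac{r}{\log(n\epsilon^2)}\Big).$$

The same dividing line appears in harmonic analysis, and we borrow from both sides of it. Our lower bound adapts the use of circle averages by Lafforgue (2008) and the reduction to $\mathrm{SL}_3$ and $\mathrm{Sp}_4$ (Lafforgue and de la Salle, 2011; Haagerup and de Laat, 2013). Our one-round protocol factorises the distance in the spirit of Ozawa (2008).

## 2 Background and Notation

### 2.1 Riemannian Manifolds

We collect the geometric facts we need, and refer to do Carmo (1992) and Bridson and Haefliger (1999) for proofs. Throughout, $\mathcal M$ is a Hadamard manifold (complete, simply connected and non-positively curved) of dimension $m$ with distance $d$. We fix $o\in\mathcal M$, write $|x|=d(o,x)$, and denote closed balls by $B_\ell(x)$. Balls are convex, and projection onto a closed convex set is 1-Lipschitz.

**Theorem 2.1 (Rauch comparison).** *If the curvature lies in $[-\kappa,0]$, a Jacobi field along a unit-speed geodesic with $J(0)=0$ satisfies $\|J(s)\|\le\|J'(0)\|\sinh(\sqrt\kappa s)/\sqrt\kappa$. If the curvature is at most $-1$, a triangle with sides $a,b,c$ and angle $\gamma$ opposite $c$ satisfies*

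$$\cosh c\ge\cosh a\cosh b-\sinh a\sinh b\cos\gamma. \tag{1}$$

By the first statement, the exponential map is $e^{\sqrt\kappa\ell}$-Lipschitz on a tangent ball of radius $\ell$. Comparing volumes in the tangent space, an $\eta$-separated subset of $B_\ell(x)$ has size at most

$$\big(1+2\ell e^{\sqrt\kappa\ell}/\eta\big)^m. \tag{2}$$

An $\eta$-net will mean a maximal $\eta$-separated subset.

The space $\mathrm{SPD}(k)$ of positive definite matrices has distance $d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$. Invertible matrices act isometrically by $g\cdot A=gAg^\top$. We use two totally geodesic submanifolds,

$$\mathcal X_1=\mathrm{SL}_3(\mathbb R)\cdot I\subset\mathrm{SPD}(3),\qquad \mathcal X_2=\mathrm{Sp}_4(\mathbb R)\cdot I\subset\mathrm{SPD}(4).$$

A symmetric Hadamard manifold is a product of a Euclidean space and irreducible curved factors. The rank of a factor is the largest dimension of a flat in it. A factor of rank one has curvature between two negative constants.

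A factor of higher rank contains a totally geodesic rescaled copy of $\mathcal X_1$ or $\mathcal X_2$ through every point. Indeed, the Lie algebra of its isometry group contains $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{sp}_4(\mathbb R)$ (Margulis, 1991, Proposition I.1.6.2), and a connected semisimple group of isometries has a totally geodesic orbit (Mostow, 1955).

### 2.2 The Fréchet Mean

Let $Y$ take values in $B=B_r(o)$ and put $F(x)=\mathbb E\,d(x,Y)^2$. On $B$ this function is geodesically convex and $4r$-Lipschitz. Its unique minimiser $\mu=\mu(Y)$ lies in $B$, and

$$d(x,\mu)^2\le F(x)-F(\mu),\qquad d(\mu(Y),\mu(Y'))\le\mathbb E\,d(Y,Y') \tag{3}$$

for any coupling of bounded $Y,Y'$ (Sturm, 2003). If $Y$ lies in a complete totally geodesic submanifold, so does $\mu$. Lower bounds for such a submanifold through $o$ therefore pass to $\mathcal M$, by projecting the estimate.

### 2.3 Local Differential Privacy

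There are $n$ users holding independent copies $Y_1,\dots,Y_n$ of $Y$, and a public random seed. In round $j=1,\dots,R$, each user $i$ independently draws a message from a distribution $Q_{ij}(\cdot\mid Y_i,\pi_{j-1})$ on a countable set. Here $\pi_{j-1}$ is the transcript of the earlier rounds. The estimate $\hat\mu$ is a function of the seed and $\pi_R$. This is the fully interactive model of Joseph et al. (2019b).

**Definition 2.2.** A protocol is *$\epsilon$-locally private* if, for every seed, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

Given the seed and the records, a partial transcript has probability $\prod_iw_i(y_i;\pi_j)$, where $w_i$ is the product of the message probabilities of user $i$. For transcripts that can occur, privacy gives

$$w_i(y;\pi_j)\le e^\epsilon w_i(y';\pi_j),\qquad Q_{ij}(z\mid y,\pi_{j-1})\le e^{2\epsilon}Q_{ij}(z\mid y',\pi_{j-1}). \tag{4}$$

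The second inequality holds because $Q_{ij}$ is a ratio of two consecutive $w_i$.

## 3 Round Complexity Analysis

We work under the following assumptions.

**Assumption 3.1.** *The sectional curvature lies in $[-\kappa,0]$. We write $\zeta=r\sqrt\kappa$.*

**Assumption 3.2.** *The data lie in the known ball $B=B_r(o)$, and $\epsilon,\alpha\in(0,1]$.*

Let $n_R$ be the least $n$ for which some $\epsilon$-locally private protocol with $R$ rounds achieves $d(\hat\mu,\mu)\le\alpha r$ with probability at least $2/3$, for every distribution on $B$. Constants $c,C>0$ are absolute unless stated otherwise.

We begin with the lower bound. Its idea is to hide a parameter of which each user misses one random direction. We show that a round then reveals only $O(\log(Rn))$ further digits of the parameter, whereas the Fréchet mean encodes a number of digits proportional to $r$.

Let $\omega$ be uniform on $[0,2\pi)$, and set $u_\omega=(\cos\omega,\sin\omega)^\top$ and $v_\omega=(-\sin\omega,\cos\omega)^\top$. We treat two cases together.

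1. The parameter $\theta$ is a $1\times2$ matrix, and $e_\omega=v_\omega^\top$.
2. The parameter $\theta$ is a symmetric $2\times2$ matrix, and $e_\omega=v_\omega v_\omega^\top$.

Using the Frobenius norm, identify the parameter space isometrically with $\mathbb R^p$, where $p\in\{2,3\}$. Then $e_\omega$ is a unit vector. We call a measurable function or Markov kernel of $(\omega,\theta)$ *blind* if it is unchanged when a multiple of $e_\omega$ is added to $\theta$.

The first lemma is a form of velocity averaging (Golse et al., 1988).

**Lemma 3.3.** *Let $\varphi$ be blind with $|\varphi|\le1$, and put $q(\theta)=\mathbb E_\omega\varphi(\omega,\theta)$. Divide any cube in $\mathbb R^p$ into $b^p$ equal subcubes. If $\theta$ is uniform in the cube and $\theta'$ is uniform in the subcube containing $\theta$, then*

$$\mathbb E\,|q(\theta)-q(\theta')|^2\le Cb^{-1/2}.$$

*Proof.* Translations and dilations preserve blindness, so take the cube to be $[0,1]^p$. We first check that, for unit $\xi$,

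$$\mathbb P(|\langle\xi,e_\omega\rangle|\le s)\le C\sqrt s. \tag{5}$$

The cosine of a uniform angle falls in an interval of length $s$ with probability at most $C\sqrt s$. This proves case 1. In case 2, $\langle\xi,e_\omega\rangle=a_0+a_1\cos2(\omega-\omega_0)$ with $a_0^2+a_1^2=1/2$. The same fact applies if $|a_1|\ge1/4$. Otherwise $|\langle\xi,e_\omega\rangle|\ge0.4$ always, and (5) again holds.

For any $\xi\neq0$, it follows that

$$\mathbb E\frac1{1+\langle\xi,e_\omega\rangle^2}=\int_0^\infty\mathbb P(|\langle\xi,e_\omega\rangle|\le s)\frac{2s\,\mathrm ds}{(1+s^2)^2}\le C\|\xi\|^{-1/2}. \tag{6}$$

Fix a smooth compactly supported $\chi$ equal to one on the cube. Put $g_\omega=\chi\varphi(\omega,\cdot)$ and $f=\chi q=\mathbb E g_\omega$. By blindness, the weak derivative of $g_\omega$ along $e_\omega$ is $(\partial_{e_\omega}\chi)\varphi(\omega,\cdot)$. Plancherel's theorem then gives

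$$\int(1+\langle\xi,e_\omega\rangle^2)|\hat g_\omega(\xi)|^2\,\mathrm d\xi\le C.$$

By Cauchy–Schwarz in $\omega$ and (6),

$$|\hat f(\xi)|^2\le C\|\xi\|^{-1/2}\,\mathbb E\big[(1+\langle\xi,e_\omega\rangle^2)|\hat g_\omega(\xi)|^2\big].$$

Hence $\int\|\xi\|^{1/2}|\hat f|^2\le C$. Since $|e^{\mathrm i\langle\xi,h\rangle}-1|^2\le4(\|\xi\|\|h\|)^{1/2}$, we obtain $\|f(\cdot+h)-f\|_2^2\le C\|h\|^{1/2}$. The expectation in the lemma is therefore at most

$$b^p\int_{\|h\|_\infty\le1/b}\|f(\cdot+h)-f\|_2^2\,\mathrm dh\le Cb^{-1/2}.\qquad\square$$

The constant does not depend on the size of the cube, so the lemma can be applied afresh in every round.

**Lemma 3.4.** *Let the records have law $P_\theta=\mathbb E_\omega P_{\omega,\theta}$, where the kernel $P_{\omega,\theta}$ is blind. Suppose an $\epsilon$-locally private protocol with $R$ rounds outputs a closed set of diameter at most $\rho$. If this set contains $\theta$ with probability at least $2/3$ for every $\theta\in[0,1]^p$, then*

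$$1+Rn\epsilon^2\ge c\,\rho^{-1/(2R)}.$$

*Proof.* Draw $\theta$ uniformly from $[0,1]^p$, and fix a seed for which the success probability is at least $2/3$. For an integer $b$ chosen below, let $S_j$ be the cube of the grid of side $b^{-j}$ that contains $\theta$.

Given $\theta$ and $\pi_{j-1}$, the records remain independent, and record $i$ has density proportional to $w=w_i(\cdot\,;\pi_{j-1})$ with respect to $P_\theta$. By (4) we may rescale $w$ to take values in $[1/e,1]$. Writing $Q(z\mid y)=Q_{ij}(z\mid y,\pi_{j-1})$, the next message of user $i$ has law

$$K_\theta(z)=\frac{\mathbb E_\theta[w(Y)Q(z\mid Y)]}{\mathbb E_\theta\,w(Y)}.$$

Fix a record $y_0$ and let $Q_0=Q(\cdot\mid y_0)$. By (4), $Q(z\mid y)=Q_0(z)(1+7\epsilon f_z(y))$ with $|f_z|\le1$, and $K_\theta\ge e^{-2}Q_0$. Define

$$q_z(\theta)=\mathbb E_\theta[wf_z],\qquad q(\theta)=\mathbb E_\theta\,w.$$

Both functions have the form required by Lemma 3.3. We have $K_\theta(z)=Q_0(z)(1+7\epsilon q_z(\theta)/q(\theta))$, with $|q_z|\le q$ and $q\ge1/e$. Bounding KL divergence by $\chi^2$ divergence gives

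$$\mathrm{KL}(K_{\theta'}\|K_\theta)\le C\epsilon^2\sum_zQ_0(z)\Big(|q_z(\theta)-q_z(\theta')|^2+|q(\theta)-q(\theta')|^2\Big). \tag{7}$$

Now define an ideal experiment with the same prior on $\theta$. In round $j$ the users draw their messages independently, each from the average of their $K_{\theta'}$ over $\theta'\in S_j$. By induction, the ideal law of $\pi_j$ depends on $\theta$ only through $S_j$. Thus, given $S_j$ and $\pi_j$, the parameter is uniform on $S_j$.

Apply the chain rule to the divergence of the ideal law of $(\theta,\pi_R)$ from the real law. There are $Rn$ terms, each an expectation in the ideal experiment. By convexity, a term from round $j$ is at most the expectation of (7) with $\theta'$ uniform on $S_j$. Condition on $S_{j-1}$ and $\pi_{j-1}$, and apply Lemma 3.3 to the cube $S_{j-1}$. This gives

$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le C_0Rn\epsilon^2b^{-1/2}.$$

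Take $b=\lceil(1+18C_0Rn\epsilon^2)^2\rceil$. By Pinsker's inequality the two laws differ by at most $1/6$ in total variation, so the ideal experiment succeeds with probability at least $1/2$.

In that experiment, given $S_R$ and $\pi_R$, the first coordinate of $\theta$ is uniform on an interval of length $b^{-R}$. Success confines it to an interval of length $\rho$. Hence $\rho b^R\ge1/2$, so $b\ge\rho^{-1/R}/2$, which proves the claim. $\square$

We now realise this family on the manifold.

**Theorem 3.5.** *Let $\mathcal M$ be $\mathcal X_1$, $\mathcal X_2$, or $\mathrm{SPD}(k)$ with $k\ge3$, and let $\alpha\le1/16$. For all $r>0$ and $R\ge1$,*

$$1+R\,\epsilon^2n_R\ge c\,e^{r/(32R)}.$$

*Proof.* The map $A\mapsto\operatorname{diag}(A,I)$ embeds $\mathcal X_1$ totally geodesically in $\mathrm{SPD}(k)$, so it suffices to treat $\mathcal X_1$ (case 1) and $\mathcal X_2$ (case 2). By homogeneity take $o=I$. We may assume $r\ge9$, since smaller radii are absorbed in $c$. Set $t=r/4$ and

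$$U_\theta=\begin{pmatrix}I_2&0\\ \theta&I\end{pmatrix},\qquad D_\omega=\exp(2t\,u_\omega u_\omega^\top).$$

The matrix $U_\theta$ belongs to $\mathrm{SL}_3$ or $\mathrm{Sp}_4$ respectively, and $U_\theta U_{\theta'}=U_{\theta+\theta'}$. The curve $s\mapsto U_{sh}\cdot I$ has speed $\sqrt2\|h\|$, and the largest eigenvalue of $U_h\cdot I$ is at least $\|h\|_{op}^2\ge\|h\|^2/2$. Therefore

$$2\log(\|h\|/\sqrt2)\le d(I,U_h\cdot I)\le\sqrt2\|h\|. \tag{8}$$

Define points of $\mathcal M$ by

$$\begin{aligned}
\text{case 1:}\quad&Z_\omega=e^{-2t/3}\operatorname{diag}(D_\omega,1),&&\bar Z=e^{-2t/3}\operatorname{diag}(e^tI_2,1),\\
\text{case 2:}\quad&Z_\omega=\operatorname{diag}(D_\omega,D_\omega^{-1}),&&\bar Z=\operatorname{diag}(e^tI_2,e^{-t}I_2).
\end{aligned}$$

The matrices $\bar Z$ and $Z_\omega$ commute, and $\mathbb E\log D_\omega=tI_2$. Hence $\mathbb E\log(\bar Z^{-1/2}Z_\omega\bar Z^{-1/2})=0$. This is the first-order condition for $\bar Z$ to be the Fréchet mean of $Z_\omega$.

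Let $\theta_\omega=\theta-\langle\theta,e_\omega\rangle e_\omega$, and let $P_\theta$ be the law of

$$Y=U_{\theta_\omega}\cdot Z_\omega.$$

This is a blind function of $(\omega,\theta)$. For $\theta\in[0,1]^p$ we have $\|\theta\|\le\sqrt3$, so $|Y|\le\sqrt6+2\sqrt2\,t\le r$.

Since $D_\omega v_\omega=v_\omega$, the matrix $U_{se_\omega}$ commutes with $Z_\omega^{1/2}$. With $s=\langle\theta,e_\omega\rangle$, it follows that

$$d(Y,U_\theta\cdot Z_\omega)=d(Z_\omega,U_{se_\omega}\cdot Z_\omega)=d(I,U_{se_\omega}\cdot I)\le\sqrt6.$$

By (3), the mean of $P_\theta$ is within $5/2$ of $U_\theta\cdot\bar Z$.

On the other hand, $\bar Z^{-1/2}U_h\bar Z^{1/2}$ equals $U_{e^{t/2}h}$ in case 1 and $U_{e^th}$ in case 2. So (8) gives

$$d(U_\theta\cdot\bar Z,\,U_{\theta'}\cdot\bar Z)\ge t+2\log(\|\theta-\theta'\|/\sqrt2).$$

Consequently the set $\{\theta:d(\hat\mu,U_\theta\cdot\bar Z)\le r/16+5/2\}$ has diameter at most $18e^{-r/16}$. It contains the true parameter whenever $\hat\mu$ is accurate. Lemma 3.4 completes the proof. $\square$

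Geometrically, moving $\theta$ along $e_\omega$ produces a Jacobi field of constant length along the geodesic to $Z_\omega$, so that record hardly moves. Along the geodesic to the mean $\bar Z$, every direction of $\theta$ produces a field that grows exponentially.

The exponential dependence on $r/R$ is attained on every manifold satisfying Assumption 3.1.

**Theorem 3.6.** *With $\beta=\min(\alpha,1/R)$,*

$$n_R\le\frac{Cm}{\epsilon^2}\Big(\frac{33\,e^{2\zeta/R}}{\beta^2}\Big)^{m+3}.$$

Under strictly negative curvature it disappears.

**Theorem 3.7.** *Let $r\ge1$, and let $\mathcal M$ be a product of a Euclidean space (possibly a point) and Hadamard manifolds with curvature in $[-\kappa,-1]$. Then*

$$n_1\le(2/\alpha)^{C(m,\kappa)}\,r/\epsilon^2.$$

*On real hyperbolic space $\mathbb H^m$, $n_1\le Cm(r+\log(2/\alpha))/(\alpha^4\epsilon^2)$.*

**Proposition 3.8.** *If the curvature is at most $-1$, $m\ge2$ and $\alpha\le1/16$, then $n_R\ge(m-1)r/(24\epsilon^2)$ for every $R$.*

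These three statements are proved in Appendices A, B and C.

## 4 Results on Specific Manifolds

In this section $\alpha\in(0,1/16]$ is fixed.

### 4.1 Hyperbolic Space

On $\mathbb H^m$ with $m\ge2$ and $r\ge1$, Theorem 3.7 and Proposition 3.8 give $n_R=\Theta(mr/\epsilon^2)$ for every $R$. The constants depend only on $\alpha$. Interaction thus saves at most a constant factor, uniformly in the dimension.

### 4.2 Symmetric Spaces

**Theorem 4.1.** *Let $\mathcal M$ be a non-flat symmetric Hadamard manifold. The following hold for all $r\ge r_0$, $\epsilon\in(0,1]$ and $R\ge1$, where $r_0$ and all constants depend only on $\mathcal M$ and $\alpha$.*

1. *If every irreducible curved factor has rank one, then $n_R=\Theta(r/\epsilon^2)$.*
2. *Otherwise $\log(\epsilon^2n_R)=\Theta(r/R+\log r)$. In particular, for $n\epsilon^2\ge r^C$, the least number of rounds that suffices with $n$ users is $\Theta(1+r/\log(n\epsilon^2))$.*

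*Proof.* In the first case, rescale the metric so that every curved factor has curvature at most $-1$. Apply Theorem 3.7 to $\mathcal M$ and Proposition 3.8 to one factor.

In the second case, the upper bound is Theorem 3.6 with $\min(R,\lceil r\rceil)$ rounds. For the lower bound, $\mathcal M$ contains a rescaled $\mathcal X_1$ or $\mathcal X_2$. These contain the totally geodesic hyperbolic planes $\{\operatorname{diag}(A,1)\}$ and $\{\operatorname{diag}(A,A^{-1})\}$, where $A\in\mathrm{SPD}(2)$ has determinant one. Proposition 3.8 gives $\epsilon^2n_R\ge cr$, which suffices when $R>r$. When $R\le r$, this bound and Theorem 3.5 give

$$C(\epsilon^2n_R)^2\ge1+R\epsilon^2n_R\ge ce^{cr/R}.$$

Taking logarithms in the two lower bounds and adding them proves the estimate. Solving it for $R$ gives the last statement. $\square$

### 4.3 Symmetric Positive Definite Matrices

The space $\mathrm{SPD}(2)$ is the product of a line and a hyperbolic plane, so one round is optimal. For $\mathrm{SPD}(k)$ with $k\ge3$, a sufficiently large polynomial sample size $n=r^{C}/\epsilon^2$ requires $\Theta(r/\log r)$ rounds.

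The lower bound also has a Euclidean consequence. A univariate Gaussian can be estimated in two rounds with logarithmic dependence on the range of its variance (Joseph et al., 2019a). No bounded number of rounds achieves this in three dimensions.

**Corollary 4.2.** *Let $0<\sigma\le1$. Suppose an $\epsilon$-locally private protocol with $R$ rounds receives samples from $N(0,\Sigma)$ in $\mathbb R^3$. If it returns $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $2/3$ whenever $(\sigma^2/6)I\preceq\Sigma\preceq6I$, then $1+Rn\epsilon^2\ge c\sigma^{-1/(2R)}$.*

*Proof.* In case 1, the matrices $\Sigma_\theta=U_\theta\cdot\operatorname{diag}(1,1,\sigma^2)$ lie in the stated range for $\theta\in[0,1]^2$. A sample can be written as $(su_\omega,\ s\theta u_\omega+\sigma g)$, with $s$ Rayleigh, $g$ standard normal, and $s,g,\omega$ independent. This kernel is blind because $e_\omega u_\omega=0$. By (8),

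$$d(\Sigma_\theta,\Sigma_{\theta'})\ge2\log\frac{\|\theta-\theta'\|}{\sqrt2\sigma}.$$

An accurate $\hat\Sigma$ is within $\sqrt3\log2$ of $\Sigma_\theta$, so it confines $\theta$ to a set of diameter $C\sigma$. Apply Lemma 3.4. $\square$

## 5 Discussion

We have determined the order of the number of rounds needed for the locally private Fréchet mean on every symmetric Hadamard manifold. Negative curvature alone costs users but no additional rounds. The need for interaction comes from flat directions that vary from one record to the next.

Our bounds have some limitations. In higher rank the constants in the exponent do not match, and the upper one grows with the dimension. We have not optimised the dependence on $\alpha$. The protocols send one bit per user, but the analyst searches a net that can be exponentially large. The lower bounds are proved for pure local privacy only.

It remains to find the sharp joint dependence on dimension, accuracy and rounds, and to treat the shuffle model. It would also be of interest to classify Hadamard manifolds that are neither symmetric nor pinched, for which Theorem 3.6 gives only an upper bound.

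## References

- Bridson, M. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Chang, X., Jiang, Y. and Hu, Q. (2026). Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642.
- Criscitiello, C. (2026). Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
- Criscitiello, C. and Boumal, N. (2023). Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- do Carmo, M. (1992). *Riemannian Geometry*. Birkhäuser.
- Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*.
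- Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Faraut, J. and Harzallah, K. (1974). Distances hilbertiennes invariantes sur un espace homogène. *Ann. Inst. Fourier*.
- Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*
- Haagerup, U. and de Laat, T. (2013). Simple Lie groups without the approximation property. *Duke Math. J.*
- Han, A., Mishra, B., Jawanpuria, P. and Gao, J. (2024). Differentially private Riemannian optimization. *Machine Learning*.
- Joseph, M., Kulkarni, J., Mao, J. and Wu, Z. S. (2019a). Locally private Gaussian estimation. *NeurIPS*.
- Joseph, M., Mao, J., Neel, S. and Roth, A. (2019b). The role of interactivity in local differential privacy. *FOCS*.
- Joseph, M., Mao, J. and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.
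- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.*
- Lafforgue, V. (2008). Un renforcement de la propriété (T). *Duke Math. J.*
- Lafforgue, V. and de la Salle, M. (2011). Noncommutative $L^p$-spaces without the completely bounded approximation property. *Duke Math. J.*
- Margulis, G. (1991). *Discrete Subgroups of Semisimple Lie Groups*. Springer.
- Mostow, G. (1955). Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.*
- Ozawa, N. (2008). Weak amenability of hyperbolic groups. *Groups Geom. Dyn.*
- Reimherr, M., Bharath, K. and Soto, C. (2021). Differential privacy over Riemannian manifolds. *NeurIPS*.
- Smith, A., Thakurta, A. and Upadhyay, J. (2017). Is interaction necessary for distributed private learning? *IEEE S&P*.
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
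- Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184.

## A Protocol with Several Rounds

We prove Theorem 3.6 by minimising $F$ over successive balls, as with the ball oracles of Carmon et al. (2020). A user holding $a\in[-1,1]$ *reports* it by sending a random sign with mean $a\tanh(\epsilon/2)$. One such report is $\epsilon$-locally private.

Put $\ell=2r/R$, $A=33e^{2\zeta/R}/\beta^2$ and $x_0=o$. In round $j$, take a $(\beta^2r/8)$-net of $B\cap B_\ell(x_{j-1})$. By (2) it has at most $A^m$ points. For each net point $x$, a fresh group of $\lceil C\epsilon^{-2}\beta^{-4}\log(6RA^m)\rceil$ users reports $d(x,Y)^2/(4r^2)$. Let $x_j$ minimise the resulting estimate of $F$. Since $R\le\sqrt A$ and $\beta^{-4}\le A^2$, at most $CmA^{m+3}/\epsilon^2$ users take part.

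By Hoeffding's inequality, with probability at least $2/3$ every estimate is accurate to $\beta^2r^2/4$. On this event, $F(x_j)$ exceeds the minimum over $B\cap B_\ell(x_{j-1})$ by at most $\beta^2r^2$.

Write $h_j^2=F(x_j)-F(\mu)$ with $h_j\ge0$. Then $h_0\le r$, and $d(x_j,\mu)\le h_j$ by (3). Move from $x_{j-1}$ towards $\mu$ for a distance $\ell$, stopping if $\mu$ is reached. Convexity gives

$$h_j^2\le h_{j-1}(h_{j-1}-\ell)_++\beta^2r^2.$$

Note that $\beta r\le\ell/2$. If $h_{j-1}\ge\ell$, then $h_j\le h_{j-1}-\ell/2$. If $h_{j-1}\le\ell$, then $h_j\le\beta r$. By induction $h_j\le\max(\ell,r-j\ell/2)$. Hence $h_{R-1}\le\ell$ and $d(x_R,\mu)\le h_R\le\alpha r$. $\square$

## B Protocol with One Round

A *$(\tau,\Gamma)$-factorisation* is a pair of measurable maps $\Phi,\Psi$ from $B$ to a Hilbert space such that

$$|d(x,y)^2-\langle\Phi(x),\Psi(y)\rangle|\le\tau r^2,\qquad\|\Phi(x)\|^2,\ \|\Psi(y)\|^2\le\Gamma r^2.$$

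The next lemma is an instance of the factorisation mechanism (Edmonds et al., 2020).

**Lemma B.1.** *If an $(\alpha^2/8,\Gamma)$-factorisation with $\Gamma\ge1$ exists, then*

$$n_1\le C\,\Gamma^2m\,\frac{\zeta+\log(2/\alpha)}{\alpha^4\epsilon^2}.$$

*Proof.* Take an $(\alpha^2r/16)$-net $\mathcal N$ of $B$. By (2) it has at most $(33e^\zeta/\alpha^2)^m$ points. Let $V$ be the span of $\Phi(\mathcal N)$, and let $\psi_i$ be the projection of $\Psi(Y_i)/(\sqrt\Gamma r)$ onto $V$.

The seed consists of independent standard Gaussian vectors $g_i\in V$. User $i$ reports $\|\psi_i\|\operatorname{sign}\langle g_i,\psi_i\rangle$ as a sign $z_i$. For $x\in\mathcal N$, the variables

$$\frac{\sqrt{\pi\Gamma/2}\;r}{\tanh(\epsilon/2)}\,z_i\langle g_i,\Phi(x)\rangle$$

are independent, with mean $\mathbb E\langle\Phi(x),\Psi(Y)\rangle$ and sub-Gaussian norm at most $C\Gamma r^2/\epsilon$.

With the stated number of users, with probability at least $2/3$ their averages are within $\alpha^2r^2/8$ of their means for all $x\in\mathcal N$. They are then within $\alpha^2r^2/4$ of $F(x)$. Some net point has $F(x)\le F(\mu)+\alpha^2r^2/4$, so the point with the smallest average satisfies $F(\hat\mu)-F(\mu)\le\alpha^2r^2$. Apply (3). $\square$

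**Lemma B.2.** *If the curvature lies in $[-\kappa,-1]$, $r\ge1$ and $0<\tau\le1$, then a $(\tau,(2/\tau)^{C(m,\kappa)})$-factorisation exists.*

*Proof.* Let $G(x,y)=|x|+|y|-d(x,y)$, and let $p_s$ be the radial projection onto $B_s(o)$. For $u,v\in B_j(o)$ define

$$\Delta_j(u,v)=G(u,v)-G(p_{j-1}u,p_{j-1}v).$$

This function is 4-Lipschitz in each argument. With $L=\lceil r\rceil$, we have $G(x,y)=\sum_{j=1}^L\Delta_j(p_jx,p_jy)$. We claim that

$$0\le\Delta_j(u,v)\le30\,e^{-d(u,v)}. \tag{9}$$

For $s\in(j-1,j)$ put $D=d(p_su,p_sv)\ge d(u,v)-2$. Suppose that $D>0$ and that $p_su$ is still moving, so $|p_su|=s\ge|p_sv|$. Let $\gamma$ be the angle at $p_su$ between $o$ and $p_sv$. By the first variation formula, the motion of this point contributes $1-\cos\gamma$ to the derivative of $G(p_su,p_sv)$. By (1),

$$\cos\gamma\ge\frac{\cosh s\cosh D-\cosh s}{\sinh s\sinh D}\ge\tanh(D/2)\ge1-2e^{-D}.$$

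The same holds for the other point, so the derivative lies in $[0,4e^{-D}]$. At almost every $s$ with $D=0$, it lies in $[0,2]$. Integrating over $s$ proves (9).

Put $\eta=\tau/400$ and choose an $\eta$-net $\mathcal N_j$ of each $B_j(o)$. Index coordinates by pairs $(j,v)$ with $v\in\mathcal N_j$. For each $j$, let $\Psi_0(y)$ equal one at a net point nearest to $p_jy$, and zero at the others. Set

$$\Phi_0(x)_{j,v}=\Delta_j(p_jx,v)\,\mathbf 1\{d(p_jx,v)\le\log(1/\eta)\}.$$

At each level, rounding costs at most $4\eta$ and truncation costs at most $30\eta$. Thus $\langle\Phi_0(x),\Psi_0(y)\rangle$ is within $34L\eta\le68r\eta$ of $G(x,y)$. Moreover $\|\Psi_0\|^2=L$, and (2) and (9) give $\|\Phi_0\|^2\le L\eta^{-C(m,\kappa)}$. Define

$$\Phi_1(x)=\big(|x|/\sqrt r,\ \sqrt r,\ -\Phi_0(x)\big),\qquad\Psi_1(y)=\big(\sqrt r,\ |y|/\sqrt r,\ \Psi_0(y)\big). \tag{10}$$

Their inner product is within $68r\eta$ of $d(x,y)\le2r$. Hence $\Phi_1\otimes\Phi_1$ and $\Psi_1\otimes\Psi_1$ represent $d^2$ with error at most $68\eta(4+68\eta)r^2\le\tau r^2$, and they have the required norms. $\square$

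*Proof of Theorem 3.7.* Euclidean space, with $o=0$, has the $(0,4)$-factorisation

$$\Phi(x)=(|x|^2/r,\ r,\ -\sqrt2x),\qquad\Psi(y)=(r,\ |y|^2/r,\ \sqrt2y).$$

Squared distances add over a product, so factorisations combine by direct sum and their parameters add. Apply Lemma B.2 with $\tau=\alpha^2/(8m)$ to each curved factor, and then Lemma B.1. This proves the first bound.

On $\mathbb H^m$ there is a Hilbert-valued map $\phi$ with $d(x,y)=\|\phi(x)-\phi(y)\|^2$ and $\phi(o)=0$ (Faraut and Harzallah, 1974). Use $\Phi_0=\Psi_0=\sqrt2\phi$ in (10) and take tensor squares. This is a $(0,16)$-factorisation, and Lemma B.1 gives the second bound. $\square$

## C Lower Bound for Any Number of Rounds

We prove Proposition 3.8 by the usual packing argument (Duchi et al., 2018). Put $\eta=1/(4\cosh(r/2))$. Lifting an $\eta$-net of the unit ball of $\mathbb R^{m-1}$ to a hemisphere gives $N\ge\eta^{-(m-1)}\ge4$ unit tangent vectors at $o$ that are $\eta$-separated. Follow each for a distance $r$. By (1), the distance $D$ between two endpoints satisfies

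$$\sinh(D/2)\ge\tfrac\eta2\sinh r=\tfrac14\sinh(r/2)\ge\sinh(r/8).$$

Thus $D\ge r/4$. If all users hold the same endpoint, an accurate estimate identifies it.

Fix the seed, and compare the transcript laws when all users hold $y$ and when all hold $y'$. Their KL divergence is

$$\sum_{i=1}^n\mathbb E\log\frac{w_i(y;\pi_R)}{w_i(y';\pi_R)},$$

with the expectation taken under the first law. The $i$th term is exactly the divergence caused by changing only record $i$. By privacy it is at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$. Fano's inequality now gives

$$2n\epsilon^2\ge\tfrac23\log N-\log2\ge\tfrac16\log N\ge\frac{(m-1)r}{12}.\qquad\square$$
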